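# Thirteen Rim Sensors Are Necessary and Sufficient for Scalable Target Encapsulation by Small Memoryless Robots with Inverse-Distance to Inverse-Square Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinhmar and Kress-Gazit guarantee target encapsulation by memoryless robots that measure only summed signal strengths, at three or more points of their rim. Their guarantee requires each robot's signal to vanish just beyond the safe distance. We determine the cost of removing this restriction when the signal decays as $(\text{distance})^{-a}$ with $1\le a\le2$. We assume exact readings, one static target, and robots that are small compared with the safe distance. A controller must be safe from every safe configuration, even if some robots idle, and must succeed almost surely from almost every well-spaced start. With twelve or fewer rim sensors, no controller achieves this for large swarms at any fixed initial spacing. With thirteen equally spaced rim sensors, one controller achieves it for every swarm size at constant spacing. If sensors may be placed off the rim, the threshold is exactly four.

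## I. Introduction

A robot that measures only the sum of its neighbors' signals must distinguish one nearby robot from many distant ones. Sinhmar and Kress-Gazit [1] do this conservatively, by attributing the whole reading to a single *virtual source*. They give a controller that is independent of the swarm size and needs only $p\ge3$ sensors on the robot's rim. To exclude deadlock, they require the range of a robot's signal to satisfy $\beta_r<r_r^{\rm safe}+r_r\cos(\pi/p)$, where $r_r$ is the robot radius and $r_r^{\rm safe}$ is the safe distance between robots.

Many physical signals have no such cutoff. The steady concentration of a chemical diffusing in space falls off inversely with distance, and light intensity falls off with its square. In a planar swarm of fixed density, the sum of either signal grows without bound with the number of robots. We ask whether any controller can overcome this background, and with how many sensors.

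**Related work:** The model of [1] has been extended to moving targets [2] and to targets with overlapping signals [3]. The latter work retains the same bound on $\beta_r$ [3, Eq. (5)]. Impossibility results are known for memoryless aggregation with a binary line-of-sight sensor [4], [5]. We know of no published bound on swarm size that applies to all controllers in the summed-signal model.

Several ingredients come from elsewhere. The divergence of the background for $a\le2$ is standard in wireless networks [6]. Circular formations with an additional central sensor are used to estimate Hessians in [7]. Lemma IV.2 is in the spirit of Turán's power sum inequalities [8], and its proof uses an auxiliary polynomial, as do linear programming bounds for kissing numbers [9]. The liveness proof uses Poincaré's recurrence argument.

**Contribution:** Under the assumptions of Sections II and III, and for small robots, we prove three results. (i) For $a\le2$, every safe controller with at most twelve rim sensors leaves some large, widely spaced swarm stationary forever. (ii) For $a\ge1$, thirteen rim sensors suffice for any number of robots at constant spacing, as do three rim sensors and a central one. (iii) For $a\le2$ and three to twelve equally spaced sensors, a virtual-source test attains the least possible spacing up to a logarithmic factor.

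The number thirteen arises as $2\cdot6+1$. Six neighbors can surround a robot at the safe distance, and it takes thirteen samples to resolve a sixth harmonic.

## II. Preliminaries

### A. Environment and Robot Model

We follow [1], identify the plane with $\mathbb C$, and choose units so that $r_r^{\rm safe}=1$.

**Workspace and target:** The workspace $E$ is compact and convex. It contains one target, centered at $c_g$.

**Robot:** A robot is a disk of radius $r\le1/2$ with center $c$ and heading $\gamma$. A command $(\theta,d)$ turns it by $\theta$ and then moves it forward by $d$. A *layout* consists of distinct points $\xi_1,\dots,\xi_p$ of the closed unit disk, and sensor $m$ is located at $c+re^{i\gamma}\xi_m$. A *rim layout* has all $|\xi_m|=1$. It is *regular* if $\xi_m=e^{2\pi im/p}$. The *centered triangle* consists of the regular layout with three sensors and a fourth sensor at $0$.

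**Signal sources:** Sensor $m$ reports three exact values:

- $z_r^m$, the sum of $t^{-a}$ over its distances $t$ to the centers of all *other* robots;
- $z_g^m=B_g(t)$, where $t$ is its distance to $c_g$;
- $z_e^m$, the integral along $\partial E$ of $B_e$ evaluated at the distance to the sensor.

For $s\in\{g,e\}$, the function $B_s$ is positive and strictly decreasing below a finite range $\beta_s$, and zero from $\beta_s$ on.

**Controller:** A controller maps a robot's current readings to a probability distribution on commands. All robots use the same controller and sample independently.

**Safety and encapsulation:** A set is *$\lambda$-separated* if its points are pairwise at least $\lambda$ apart. A configuration is *safe* if the robot centers lie in $E$, are 1-separated, and are at least $\sigma_g$ from $c_g$ and $\sigma_e$ from $\partial E$. The target is *encapsulated*, and the task ends, when $n_g\ge1$ centers satisfy $\sigma_g<|c-c_g|\le\rho$.

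**Assumption 1.** We have $\sigma_g,\sigma_e\ge1/2$, $\ \rho,\beta_g\ge\sigma_g+1$, and $\beta_e\ge\sigma_e+1$. The function $B_e$ is continuous at $\beta_e$.

Constants $c,C>0$ in estimates, and those implicit in $O(\cdot)$, depend only on $a$ and the layout.

If $X\cup\{0\}$ is $\lambda$-separated, comparing areas shows that the $j$-th nearest point of $X$ is at least $\lambda\sqrt j/3$ from $0$. Hence, for $|X|=n-1$ and fixed $b>2$,

$$\sum_{x\in X}|x|^{-b}\le C_b\lambda^{-b},\qquad \sum_{x\in X}|x|^{-a}\le C\lambda^{-a}H(n),\qquad H(n):=\sum_{j=1}^{n-1}j^{-a/2}.\tag{1}$$

The order of $H(n)$ is $n^{1-a/2}$ for $a<2$ and $\log n$ for $a=2$.

## III. Problem Formulation

A controller is **safe** if, from every safe configuration and all headings, the configuration almost surely remains safe throughout the next step, whichever subset of the robots executes its commands. This follows the standard of [1, Lemma V.2], which covers every safe initial state and allows a neighbor any displacement up to the step size, including none.

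A task and its initial configuration are **$D$-spaced** if:

- the robot centers are $D$-separated, at least $\rho+D$ from $c_g$, and at least $\beta_e+D$ from $\partial E$;
- $c_g$ is at least $\rho+\beta_e+D$ from $\partial E$;
- $n_g\le n$, and a circle of radius $\rho$ contains $n_g$ points that are $D$-separated.

The last condition is the bound $n_g\le n_0$ of [1], with $D$ in place of $\beta_r+r_r$.

A controller **works for $n$ robots at spacing $D$** if it is safe for $n$ robots and, in every task, synchronous execution from Lebesgue-almost every $D$-spaced start encapsulates the target with probability one.

**Theorem III.1.** *Fix $a>0$ and a layout. There are $r_0,c,C>0$ such that the following hold under Assumption 1 whenever $0<r\le r_0$.*

1. *Suppose $a\le2$, and the layout is a rim layout with $p\le12$ or any layout with $p\le3$. If $n\ge C$ and $D\le cH(n)^{1/a}$, then no controller works for $n$ robots at spacing $D$. This holds even if the controller may depend on $n$ and the task.*
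2. *One controller works for all $n$ at spacing $C$ in each of these cases:*
   - *(a) $a\ge1$, and the layout is regular with $p\ge13$;*
   - *(b) the layout is the centered triangle;*
   - *(c) $a>2$, and the layout is regular with $p\ge3$.*
3. *Suppose $a\le2$, and the layout is regular with $p\ge3$. For each $n\ge2$, a controller that only compares the largest reading of each signal with thresholds works at spacing $C(H(n)\log n)^{1/a}$.*

Thus, for small robots and $1\le a\le2$, a spacing independent of $n$ requires exactly thirteen rim sensors, or exactly four freely placed sensors. For $a=1$ and regular layouts, the necessary spacing lies between $c\sqrt n$ and $C\sqrt n\log n$ when $3\le p\le12$, and is constant when $p\ge13$.

## IV. Approach

We use combinations of readings in which distant robots contribute little but a nearby robot remains detectable. Positions are given in the body frame of one robot. The set $X$ contains the centers of the other robots.

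### A. Moments of the Signal

Define
$$\mu_k(x)=|x|^{-a}x^{-k},\qquad M_k=\sum_{x\in X}\mu_k(x).$$
Let $b_j>0$ be the Taylor coefficients of $(1-u)^{-a/2}$. For weights $w_1,\dots,w_p$ on a rim layout, put $\hat w(j)=\sum_mw_m\xi_m^j$.

**Lemma IV.1.** *Fix $k\ge1$ and weights with $\hat w(j)=0$ for $|j|<k$. For $|x|\ge1$,*
$$\frac1{b_kr^k}\sum_mw_m|x-r\xi_m|^{-a}=\hat w(k)\mu_k(x)+\hat w(-k)\overline{\mu_k(x)}+O(r|x|^{-a-k-1}).$$
*The gradient of the error is $O(r|x|^{-a-k-2})$. The constants may depend on $k$ and the weights.*

*Proof.* Multiply the series for $(1-r\xi_m/x)^{-a/2}$ by its conjugate and sum over $m$:
$$\sum_mw_m|x-r\xi_m|^{-a}=|x|^{-a}\sum_{j,l\ge0}b_jb_l\,r^{j+l}\,\hat w(j-l)\,x^{-j}\bar x^{-l}.\tag{2}$$
Among the terms with $j+l\le k$, only $(k,0)$ and $(0,k)$ survive. Since $r/|x|\le1/2$, the remaining terms and their gradients sum to the stated errors. ∎

### B. Detecting a Close Neighbor

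The next lemma shows that other robots cannot cancel the moments of a close neighbor, because too few of them fit nearby.

**Lemma IV.2.** *Let $a\ge1$. If $X\cup\{0\}$ is 1-separated and some $x\in X$ has $|x|=1$, then $\max_{3\le k\le6}|M_k|\ge1/100$.*

*Proof.* Rotate so that $1\in X$, and write $x=te^{i\alpha}$. The function
$$Q(x)=-\tfrac16\operatorname{Re}\left(x^{-3}+2x^{-4}+2x^{-5}+x^{-6}\right)$$
is harmonic away from $0$, vanishes at infinity, and has $Q(1)=-1$. Put $Q_+=\max(Q,0)$. Since $a\ge1$,
$$\max_{3\le k\le6}|M_k|\ \ge\ -\sum_{x\in X}|x|^{-a}Q(x)\ \ge\ 1-\sum_{x\in X\setminus\{1\}}\frac{Q_+(x)}{|x|}.\tag{3}$$
We show that the last sum is below $0.99$.

*Step 1: $Q\le0.058$ when $t\ge1$ and $60^\circ\le|\alpha|\le180^\circ$.* By the maximum principle and symmetry, it suffices to check the upper half of the boundary.

On the ray $\alpha=60^\circ$, we have $Q=u^3(1+u)^2(1-u)/6$ with $u=1/t$. Its maximum is at $u=(1+\sqrt{73})/12$ and is below $0.056$.

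On the unit circle,
$$Q=-\tfrac13\cos(9\alpha/2)\cos(\alpha/2)(1+2\cos\alpha).$$
Within $[60^\circ,180^\circ]$, this is positive only on $(100^\circ,120^\circ)$ and $(140^\circ,180^\circ)$.

On the first interval, let $y$ be $\alpha-100^\circ$ in radians. Then $|\cos(9\alpha/2)|\le9y/2$ and $1+2\cos\alpha\le2\sin110^\circ\,(\pi/9-y)$. Hence
$$Q\le3\cos50^\circ\sin110^\circ\,(\pi/18)^2<0.056.$$

On the second interval, write $\alpha=180^\circ-2\varphi$. Then $Q=\frac13\sin(9\varphi)g(\varphi)$, where $g(\varphi)=\sin\varphi\,(1-4\sin^2\varphi)$. The function $g$ increases on $[0,16^\circ]$, and its maximum on $[0,20^\circ]$ is $1/(3\sqrt3)$. On $[0,12^\circ]$, $[12^\circ,13^\circ]$ and $[13^\circ,20^\circ]$ respectively, $3Q$ is therefore at most
$$g(12^\circ),\qquad \sin108^\circ\,g(13^\circ),\qquad \sin117^\circ/(3\sqrt3).$$
Each of these is below $0.173$.

*Step 2: $Q\le t/6$ when $|x|\ge1$ and $|x-1|\ge1$.* We prove the stronger bound $Q\le(1+\log t)/6$. Both sides are harmonic and the bound holds near infinity, so again we check the boundary. Step 1 covers the arc on $|x|=1$.

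On the arc $|x-1|=1$, the number $\zeta=1/x$ satisfies $\zeta+\bar\zeta=1$ and $\zeta\bar\zeta=1-v$ with $0\le v\le3/4$. Newton's identities give $12Q=13v-17v^2-2v^3$. Also $2\log t=-\log(1-v)\ge v+v^2/2$, and $v^3\ge v/3-2/27$. Therefore
$$2(1+\log t)-12Q\ \ge\ \tfrac{50}{27}-\tfrac{34}{3}v+\tfrac{35}{2}v^2.$$
The right side is positive, since its discriminant is $-32/27$.

*Step 3: points with $t<\sqrt3$.* Consider two such points, with reciprocal moduli $u,v\in(1/\sqrt3,1]$ and angle $\Delta$ between them. Separation gives
$$2\cos\Delta\le\frac uv+\frac vu-uv.\tag{4}$$
The right side is strictly convex in each variable. Its values at the corners of $[1/\sqrt3,1]^2$ are $1,\sqrt3,\sqrt3,5/3$, and the corners with value $\sqrt3$ are excluded. Hence $\Delta>30^\circ$.

Apart from $1$ itself, at most two of these points therefore have $|\alpha|<60^\circ$. By Step 2, they contribute at most $1/3$ to the last sum in (3).

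At most eight of the points have $\alpha\in[60^\circ,300^\circ]$. Put $s=u+v>1$. Since $uv\ge s-1$, the right side of (4) satisfies
$$\frac{s^2}{uv}-2-uv\le\frac1{s-1}.$$
So $s\le1+1/(2\cos\Delta)$ when $\Delta\le60^\circ$. Convexity of the secant on $[30^\circ,60^\circ]$ gives
$$u+v\le\frac2{\sqrt3}+\Big(1-\frac1{\sqrt3}\Big)\frac{\Delta}{30^\circ},$$
and this is trivial for $\Delta>60^\circ$.

Sum this inequality over the at most seven angularly consecutive pairs, whose gaps total at most $240^\circ$, and add at most $1$ for each end point. We obtain $2\sum1/t\le10+2\sqrt3$. By Step 1, these points contribute at most $0.058(5+\sqrt3)<0.391$.

*Step 4: points with $t\ge\sqrt3$.* The function $Q_+$ is subharmonic, so its value at such a point is at most its mean over the surrounding disk of radius $1/2$. These disks have disjoint interiors and lie in $\{t\ge t_0\}$, where $t_0=\sqrt3-1/2$.

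On each circle about $0$, $Q$ has mean zero. The mean of $Q_+$ is thus at most half the root mean square of $Q$. By Parseval's identity this bound is
$$\frac{t^{-3}}{12\sqrt2}\sqrt{(1+2t^{-2})^2+t^{-6}}\ \le\ \frac{t^{-3}+2t^{-5}+t^{-9}/2}{12\sqrt2}.$$
A disk containing a point of modulus $t$ has its center at modulus at least $\max(\sqrt3,t-1/2)$. The total contribution is therefore at most
$$\frac{\sqrt2}3\int_{t_0}^\infty\frac{t^{-2}+2t^{-4}+t^{-8}/2}{\max(\sqrt3,\,t-1/2)}\,dt.$$
For $t\ge t_1=\sqrt3+1/2$, the denominator is at least $\sqrt3\,t/t_1$. Direct integration gives
$$\int_{t_0}^{t_1}(t^{-2}+2t^{-4})\,dt<0.661,\qquad t_1\int_{t_1}^\infty(t^{-3}+2t^{-5})\,dt<0.269,\qquad \int_{t_0}^\infty\frac{dt}{2t^8}<0.017.$$
The contribution is at most $0.947\sqrt2/(3\sqrt3)<0.258$.

Finally, $1/3+0.391+0.258<0.99$. ∎

### C. Clearance Tests

Let $q=p$ for a regular layout and $q=3$ for the centered triangle. Turning by $2\pi/q$ permutes the sensors. A test is *symmetric* if this permutation does not change its outcome.

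**Lemma IV.3.** *In each of the cases (a)–(c), there are $r_0,\eta>0$ and $\Lambda\ge2$ with the following property. For $r\le r_0$ and $\lambda\ge1$, there is a symmetric test $\Gamma_\lambda$ of the readings $z_r^m$ such that:*

- *in a $\lambda$-separated configuration, a robot that passes has no neighbor within $(1+\eta)\lambda$;*
- *in a $\Lambda\lambda$-separated configuration, every robot passes.*

*Proof.* It suffices to construct $\Gamma_1$. The test $\Gamma_\lambda$ is then the test $\Gamma_1$ for radius $r/\lambda$, applied to the readings $\lambda^az_r^m$.

(a) For $3\le k\le6$, put $\hat M_k=(pb_kr^k)^{-1}\sum_m\xi_m^{-k}z_r^m$. The test is $\max_k|\hat M_k|\le1/200$, which is symmetric. Since $p>2k$, Lemma IV.1 and (1) give $\hat M_k=M_k+O(r)$.

Suppose a neighbor lies within $1+\eta$. Slide the origin toward it until the origin is first at distance $1$ from $X$. It moves at most $\eta$, so each $M_k$ changes by $O(\eta)$ by (1). Lemma IV.2 now gives $\max_k|\hat M_k|\ge1/100-O(\eta+r)$. The test therefore fails if $\eta$ and $r_0$ are small.

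In a $\Lambda$-separated configuration, $\hat M_k=O(\Lambda^{-a-3})$, so the test passes if $\Lambda$ is large.

(b) Subtract the central reading from the mean rim reading, and divide by $(b_1r)^2$. By (2), a source at $x$ contributes $|x|^{-a-2}(1+O(r))$. For small $r_0$, the result $L$ is within a factor of two of $\sum_X|x|^{-a-2}$. The test $L<2^{-a-3}$ has the first property with $\eta=1$, and the second by (1).

(c) Use $\max_mz_r^m\le3^{-a}$, with $\eta=1$. The second property follows from (1), since $a>2$. ∎

### D. Control for Each Robot

A robot that stopped whenever it came near another could be trapped permanently. Instead, a robot with little clearance continues around a small closed polygon. Only a robot with ample clearance may change polygons. We use a test $S$ for stepping and a test $T$ for turning in place. Their parts concerning the robot signal are denoted $S_r$ and $T_r$.

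- For part 2 of the theorem, let $S_r=\Gamma_1$, $T_r=\Gamma_\Lambda$ and $D=4\Lambda^2$.
- For part 3, let $S_r$ be $\max_mz_r^m\le3^{-a}$, with $\eta=1$. Let $T_r$ be $\max_mz_r^m\le\tau:=c/\log n$, where the small constant $c$ is fixed in Lemma V.2. Then let $D=C(H(n)\log n)^{1/a}$ with $C$ large.

In both cases $D\ge16$, and Lemma IV.3 or (1) gives two properties.

**(P1)** In a safe configuration, a robot passing $S_r$ has no neighbor within $1+\eta$.

**(P2)** In a $D/4$-separated configuration, every robot passes $T_r$.

The complete tests, both symmetric, are
$$S:\quad S_r,\quad\max_mz_g^m\le B_g(\sigma_g+\tfrac14),\quad\max_mz_e^m<\tfrac14B_e(\sigma_e+\tfrac34);$$
$$T:\quad T_r,\quad\max_mz_g^m\le B_g(\sigma_g+\tfrac12),\quad\max_mz_e^m=0.$$
Take $r_0\le1/8$. Using Assumption 1, choose $\delta>0$ with
$$\delta\le\min(1/16,\eta/2),\qquad2\pi\beta_eB_e(\beta_e-\delta)<\tfrac14B_e(\sigma_e+\tfrac34),\tag{5}$$
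and put $d_0=\delta/q$.

**Algorithm 1.** Choose *Wait*, *Turn* or *Step* uniformly at random.

1. If the choice is *Turn* and $T$ holds, output $(2\pi/q,\,0)$.
2. If the choice is *Step* and $S$ holds, output $(2\pi/q,\,d_0)$.
3. Otherwise, output $(0,0)$.

Between two executed Turns, a robot stays on a regular $q$-gon of perimeter $\delta$.

## V. Safety and Liveness Guarantees

The three lemmas of this section prove parts 2 and 3 of Theorem III.1.

### A. Safety: Collision Avoidance

**Lemma V.1.** *Algorithm 1 is safe.*

*Proof.* A robot that translates has passed $S$. By (P1), its neighbors are more than $1+2d_0$ away, so their simultaneous steps cannot cause a violation. Its sensors are at least $\sigma_g+1/4$ from $c_g$, so its center is at least $\sigma_g+1/8$ from $c_g$.

If a sensor were within $\sigma_e+1/2$ of $\partial E$, a boundary arc of length $1/4$ would lie within $\sigma_e+3/4$ of that sensor. This contradicts $S$, so the center is more than $\sigma_e+3/8$ from $\partial E$. Both margins exceed $d_0$. ∎

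### B. Absence of Deadlocks

For the analysis, we let the process continue after encapsulation, with the target still emitting.

**Lemma V.2.** *In every run from a $D$-spaced start, every robot passes $S$ at every time step.*

*Proof.* Fix the current time. Let $t_i$ be the time of robot $i$'s latest executed Turn, or $0$ if there has been none. Robot $i$ passed $T$ at time $t_i$; for $t_i=0$ this follows from the initial spacing and (P2). Since then, robot $i$ and every robot $j$ with $t_j\le t_i$ have been displaced by at most $\delta$.

*Target and boundary.* The set of sensor positions of robot $i$ is a translate, by at most $\delta$, of that set at time $t_i$. The sensors are therefore at least $\sigma_g+1/2-\delta$ from $c_g$ and at least $\beta_e-\delta$ from $\partial E$. A convex curve has length at most $2\pi\beta_e$ inside a disk of radius $\beta_e$. By (5), the target and boundary conditions in $S$ hold.

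*Robot signal, part 2.* We show by induction on time that the configuration stays $\Lambda$-separated. Take two robots with $t_j\le t_i$. At time $t_i$, the configuration was $\Lambda$-separated and robot $i$ passed $\Gamma_\Lambda$. Their current distance thus exceeds $(1+\eta)\Lambda-2\delta\ge\Lambda$. Every robot consequently passes $\Gamma_1$.

*Robot signal, part 3.* Take $c$ small enough that $\tau\le3^{-a}$. At time $t_i$, all neighbors of robot $i$ were more than $2$ away and its readings were at most $\tau$. The current centers therefore satisfy
$$\sum_{j\ne i:\ t_j\le t_i}|c_i-c_j|^{-a}\le C\tau.$$
Fix any robot, and let $R_l$ be the distance to its $l$-th nearest neighbor. Among this robot and its $l$ nearest neighbors, choose $i$ with $t_i$ largest. The other $l$ robots lie within $2R_l$ of robot $i$, so $R_l^{-a}\le C\tau/l$.

Summing over $l$ bounds the fixed robot's readings by $C\tau\log n$. This is at most $3^{-a}$ if $c$ is small. ∎

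### C. Liveness: Encapsulating the Target

**Lemma V.3.** *From almost every $D$-spaced start, Algorithm 1 encapsulates the target with probability one. If $q\in\{3,4,6\}$, this holds from every $D$-spaced start.*

*Proof.* We first show that success has positive probability from every $D$-spaced start.

Choose $n_g$ slots on the circle of radius $\rho-1/8$ about $c_g$, pairwise at least $D-1/4$ apart. Send robots to these slots one at a time while all others wait. A robot heads straight for $c_g$, detouring along the circles of radius $D/3$ about the robots that have not yet moved. On reaching radius $\rho+D/3$, it follows that circle to the ray of its slot and then moves inward.

The disks being avoided are disjoint. The route stays at least $D/3$ from all other robots. By convexity, it also stays at least $\beta_e+2D/3$ from $\partial E$. Hence, by (P2), $T$ holds whenever the moving robot is within $1/16$ of its route.

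Using Turns followed by a Step, the robot can move in any of $q$ equally spaced directions. One of them is within $60^\circ$ of the direction to any given point. If that point is more than $2d_0$ away, this step reduces the squared distance by at least $d_0^2$. By pursuing waypoints at most $d_0$ apart, the robot follows its route to within $3d_0\le1/16$ and ends in the annulus. Thus some finite sequence of choices succeeds.

We next use recurrence. Modify the algorithm so that Step is always executed when chosen. By Lemma V.2, this does not affect runs from $D$-spaced starts.

Each vector of choices now defines a measure-preserving bijection of $(\mathbb C\times\mathbb S^1)^n$. To see this, perform the Turns first. For fixed centers, each Turn rotates one heading by $2\pi/q$ on a set of headings that is invariant under this rotation, because $T$ is symmetric. Then perform the Steps. Each is the measure-preserving bijection
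$$(c,\gamma)\mapsto\big(c+d_0e^{i(\gamma+2\pi/q)},\ \gamma+2\pi/q\big).$$
Let $\Omega$ be the probability space of two-sided sequences of choice vectors. Applying the current vector and shifting the sequence gives an invertible measure-preserving map $\Phi$ on $(\mathbb C\times\mathbb S^1)^n\times\Omega$.

Let $U_k$ be the set of $D$-spaced starts that succeed within $k$ steps with probability at least $1/k$. These sets cover all $D$-spaced starts. Let $W$ consist of the points of $U_k\times\Omega$ that never return to $U_k\times\Omega$.

The sets $\Phi^tW$, $t\ge0$, are disjoint and have equal measure. By safety, they lie in $(E\times\mathbb S^1)^n\times\Omega$, which has finite measure. Hence $W$ is null, and so is $\bigcup_{t\ge0}\Phi^{-t}W$. From almost every start in $U_k$, the process therefore returns to $U_k$ infinitely often with probability one. Each return gives probability at least $1/k$ of success in the next $k$ steps, so success is almost sure.

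If $q\in\{3,4,6\}$, each robot moves on a lattice and only finitely many states are reachable. Every choice vector permutes this finite set, so every start is recurrent. ∎

## VI. Analysis of Swarms with Fewer Sensors

We now prove part 1 of Theorem III.1, so $a\le2$. A controller may ignore sensors, so it suffices to treat exactly twelve rim sensors or exactly three arbitrary sensors.

The *brightness* of a source at $x$ is $h(x)=p^{-1}\sum_m|x-r\xi_m|^{-a}$. A *contrast map* $f_r(x)\in\mathbb R^{p-1}$ applies $p-1$ linearly independent real weight vectors, each with sum zero, to the values $|x-r\xi_m|^{-a}$. Two sets of sources produce identical readings exactly when they have the same total brightness and the same total contrast.

**Lemma VI.1.** *There are contrast maps $f_r$ and a smooth map $f_0$ such that, for $|x|\ge1$,*
$$|f_r(x)-f_0(x)|\le Cr,\qquad|f_r(x)|+|x|\,|\nabla f_r(x)|\le C|x|^{-a-1}.\tag{6}$$
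*There are also finite sets $Y$ and $K$ with the following properties.*

1. *$Y$ is a 1-separated subset of the unit circle, it meets every open half-plane bounded by a line through $0$, and $\sum_Yf_0=0$.*
2. *$K$ is a 2-separated subset of $\{|x|\ge3\}$, and $\sum_Kf_0=0$. The derivative of this sum with respect to the positions of the points of $K$ is surjective.*

*Proof.* *Twelve rim sensors.* The map $w\mapsto(\hat w(0),\dots,\hat w(5))$ from $\mathbb R^{12}$ to $\mathbb R\times\mathbb C^5$ is surjective, because a nonzero trigonometric polynomial of degree at most five has at most ten zeros. Its kernel is spanned by a vector $w_*$. We have $\hat w_*(6)\ne0$, since the Vandermonde matrix with exponents $-5,\dots,6$ is invertible.

Lemma IV.1 therefore provides contrast maps satisfying (6), with
$$f_0=\big(\operatorname{Re}\mu_1,\operatorname{Im}\mu_1,\dots,\operatorname{Re}\mu_5,\operatorname{Im}\mu_5,\ \operatorname{Re}(\hat w_*(6)\mu_6)\big).$$
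Let $Y$ be a regular hexagon on the unit circle. The first ten components sum to zero over $Y$. Rotate the hexagon so that the last one does too.

No nonzero linear combination of the components is constant outside a disk, since they decay at infinity and have linearly independent angular parts. We can thus successively choose finitely many points $y_j$, with $|y_1|\ge3$ and $|y_{j+1}|\ge|y_j|+2$, such that the images of the derivatives of $f_0$ at these points span $\mathbb R^{11}$.

Let $K$ be the union of the regular heptagons centered at $0$ with a vertex at some $y_j$. This set is 2-separated, and $\mu_1,\dots,\mu_6$ sum to zero on each heptagon.

*Three non-collinear sensors.* First-order Taylor expansion gives (6) with $f_0=(\operatorname{Re}\mu_1,\operatorname{Im}\mu_1)$. The same construction of $Y$ and $K$ applies.

*Three collinear sensors.* Measure $\alpha=\arg x$ from the direction of their line, and write $t=|x|$. Constant multiples of the first and second divided differences give (6) with
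$$f_0=\big(t^{-a-1}\cos\alpha,\ \ t^{-a-2}((a+2)\cos^2\alpha-1)\big).$$
Choose $\psi\in(45^\circ,60^\circ]$ with $\cos^2\psi=1/(a+2)$. Take $Y=\{\pm e^{\pm i\psi}\}$ and $K=\{\pm3e^{i\psi}\}$. Both sums vanish, and the angular gaps of $Y$ lie in $[60^\circ,120^\circ]$. At $3e^{i\psi}$, the radial derivative of $f_0$ is nonzero only in its first component, while the angular derivative is nonzero in its second. Hence the derivative is surjective. ∎

We next show that an isolated robot in a bright swarm cannot rule out being surrounded by $Y$.

**Lemma VI.2.** *There are $r_0,D_0,Z>0$ with the following property. Let $r\le r_0$, and let $X\subset\{|x|\ge D_0\}$ be finite and 1-separated, with $\sum_X|x|^{-a}\ge Z$. Then there is a set $X'\supset Y$ such that:*

- *$|X'|=|X|$, and $X'\cup\{0\}$ is 1-separated;*
- *$\max_{X'}|x|\le2\max_X|x|$;*
- *$X'$ and $X$ produce exactly the same readings.*

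*Proof.* By the implicit function theorem, there are $\kappa>0$ and a continuous family $K(v)$, $|v|\le\kappa$, with $\sum_{K(v)}f_0=v$. We may assume that each point of $K$ moves by at most $1/2$.

Let $N=|Y|+|K|$, and take $D_0\ge\max_K|x|+2$ and $Z>N$. Delete any $N$ points from $X$, leaving $X_0$, and put $A=\sum_{X_0}|x|^{-a}\ge Z-N$. For $\lambda\in[1,2]$, the set
$$X'=Y\cup K(v)\cup\lambda X_0$$
has the first two required properties. We choose $\lambda$ to match the brightness and $v$ to match the contrast.

For large $D_0$, the deleted points are less bright than $Y$. At $\lambda=1$, the brightness of $X'$ thus exceeds that of $X$ by an amount in $(0,C_1]$, for a constant $C_1$. Direct differentiation gives $\frac d{d\lambda}h(\lambda x)\le-c_1|x|^{-a}$ on $[1,2]$, for a constant $c_1>0$.

Take $Z=N+C_1/c_1$. Then a unique $\lambda(v)\in[1,2]$ makes the brightnesses equal. It is continuous in $v$ and satisfies $(\lambda(v)-1)A\le C_1/c_1$.

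The difference of the contrasts is now $v+e(v)$, where
$$e(v)=\sum_{Y\cup K(v)}(f_r-f_0)-\sum_{X\setminus X_0}f_r+\sum_{x\in X_0}\big(f_r(\lambda(v)x)-f_r(x)\big).$$
By (6),
$$|e(v)|\le C\Big(r+\frac1{D_0}+\frac{(\lambda(v)-1)A}{D_0}\Big)\le\kappa,$$
provided $r_0$ is small and $D_0$ is large. Brouwer's fixed point theorem gives $v$ with $v=-e(v)$. For this $v$, all readings agree. ∎

**Lemma VI.3.** *Part 1 of Theorem III.1 holds.*

*Proof.* Put $D_1=cH(n)^{1/a}\ge D$. Place the robots row by row on a square grid with $\lceil\sqrt n\rceil$ columns and mesh $2D_1$. Allow each center any displacement smaller than $D_1/2$, and allow arbitrary headings. This is a set of starts of positive measure.

The $j$-th nearest neighbor of any robot is within $CD_1\sqrt j$. If $c$ is small, every robot therefore has $\sum_X|x|^{-a}\ge Z$. Since $a\le2$, we have $H(n)\to\infty$, so $D_1\ge D_0$ for large $n$.

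Choose a task whose target and boundary are far from the grid and from each other. Then these starts are $D$-spaced, and all rearrangements given by Lemma VI.2 are safe.

Fix any robot and any heading. By Lemma VI.2, its readings equal those in a safe configuration of $n$ robots in which it has the same position and heading and is surrounded by $Y$. Every nonzero displacement has a positive inner product with some point of $Y$. If that neighbor idles, the distance to it immediately falls below $1$.

A safe controller must therefore output $d=0$ almost surely on these readings. This applies to every robot at every heading. No robot ever translates, and the target is never encapsulated. ∎

**Effect of the robot size:** For regular layouts with $p\in\{3,4,5,6,8,10,12\}$, the lower bound holds for every $r\le1/2$, with constants depending on $r$. Take $f_0=f_r$ to be any contrast map, so that the first sum in $e(v)$ vanishes.

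Choose $l\in\{4,5,6\}$ with $p\mid2l$, and let $Y$ be the regular $l$-gon with a vertex at angle $\pi/(2l)$. By symmetry, all sensors receive the same signal from $Y$. Build $K$ from regular $p$-gons of radius at least $p$. The required linear independence follows from analyticity and the distinct poles of the functions $|x-r\xi_m|^{-a}$. The rest of the proof is unchanged.

**Effect of noise:** The lower bound also holds under the noise model of [1], because a controller with exact readings can simulate that noise. Our positive results use exact readings.

## VII. Conclusion

We determined how many sensors small memoryless robots need for a guarantee independent of swarm size when their signals decay with exponent $1\le a\le2$. The answer is thirteen on the rim, compared with three for the short-range signals of [1], and four if one may be placed at the center. With three to twelve equally spaced rim sensors, the initial spacing must grow with the swarm, and no controller improves on a virtual-source test by more than a logarithmic factor.

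The positive results concern one target, use large constants, and give no bound on the encapsulation time. The lower bound does not cover controllers that are safe only from selected starts or only under synchronous execution. The exact rim threshold remains open for $a<1$ and for robots whose diameter is comparable to the safe distance.
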